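# A two-thirds law for the market portfolio of the absolute deviation model with Gaussian returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tobin's separation theorem makes the market portfolio independent of the target return, but leaves open how it responds to the risk-free rate. We determine this response in the absolute deviation model with $N$ assets, independent Gaussian returns of known mean, and $p\sim\alpha N$ periods, where $\alpha>1$. A change $\Delta$ of the rate with $N^{-3/2}\ll\Delta\ll1$ causes a turnover per asset asymptotic to an explicit constant times $\Delta^{2/3}$. In the mean-variance model the turnover is of order $\Delta$. The rescaled weights converge, in finite-dimensional distributions, to independent fractional Brownian motions with Hurst index $2/3$. The lower scale is sharp: for $\Delta\ll N^{-3/2}$, the composition of the market portfolio is unchanged with probability tending to one. The limiting efficient frontier is nevertheless the mean-variance hyperbola, up to a constant factor.

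## 1. Introduction

When the numbers of assets and observation periods are comparable, portfolio optimization is a ground state problem for a quenched disordered system. Suzuki and Shinzato [1], building on Shinzato [2], analyzed the mean-variance model with a risk-free asset from this viewpoint. They obtained the minimal investment risk, the optimal share of the risk-free asset, and a quenched form of Tobin's separation theorem [3]. Their market portfolio is proportional to $J^{-1}(\vec r-R_0\vec e)$, where $J$ is a Wishart matrix, so it depends smoothly on the risk-free rate $R_0$. They proposed the absolute deviation model [4] as a subject for further work.

Much is known about a single optimum of that model. Kondor et al. [5] found numerically that it is more sensitive to sampling noise than the mean-variance optimum, and attributed this to jumps between the vertices of a polyhedron. Ciliberti and Mézard [6] computed its risk and estimation error by replica analysis. El Karoui et al. [7] studied the equivalent regression problem, and Thrampoulidis et al. [8] proved general formulas for the error of such estimators.

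Several optima have also been studied together. Loureiro et al. [9] and Koriyama et al. [10] determined the limiting overlaps of convex estimators fitted to related data. These limits resolve distances of order one. Borgwardt [11] counted the vertices visited as the objective of a random linear program rotates, and Bach and Huiberts [12] recently sharpened the corresponding bounds in smoothed analysis. Such counts do not give the net displacement, since successive jumps may cancel.

However, to our knowledge, the response of the quenched market portfolio to a small change of $R_0$ has not been determined in this model. For finite $N$ its composition is a step function of $R_0$, and one might expect the steps to average into the linear response found in [1]. We show that, for Gaussian returns, they do not. If the standardized vector of excess returns turns through an angle $\theta$ with $N^{-3/2}\ll\theta\ll1$, the market portfolio turns through an angle asymptotic to $\Gamma\theta^{2/3}$, where $\Gamma$ is explicit (Theorem 1). The individual weights are locally fractional Brownian motions in $R_0$ (Theorem 2).

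The proof combines an exact density for the optimal vertex, obtained by integral geometry in the spirit of [11], with Gordon's comparison inequality [13]. A direct comparison has errors that exceed the effect once $\theta\ll N^{-3/4}$. We therefore first impose most of the active constraints exactly and justify this afterwards, as in the primal-dual witness method [14].

Section 2 sets up the model. Section 3 derives the law of the optimal vertex and its Lagrange multipliers, and Section 4 solves the perturbed problem. Section 5 discusses the consequences for investors, and Section 6 concludes.

## 2. Absolute deviation model

As in [1], there are $n=N-1$ risky assets with mean returns $r_i$, and short selling is allowed. The amount $N\rho$ is held in a risk-free asset with return $R_0$. We make the following assumptions throughout.

- The centered returns $x_{i\mu}$, $\mu=1,\dots,p$, are independent Gaussian variables with variances $v_i$, and $p/n\to\alpha\in(1,\infty)$.
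- The sequences $r_i$, $v_i$ and $1/v_i$ are bounded, and the averages $\langle\cdot\rangle=\lim n^{-1}\sum_i(\cdot)$ used below exist.
- With $R_1=\langle v^{-1}r\rangle/\langle v^{-1}\rangle$ and $V_1=\langle v^{-1}r^2\rangle/\langle v^{-1}\rangle-R_1^2$, we have $V_1>0$.

The investor minimizes
$$\mathcal H(w)=\frac1{\sqrt N}\sum_{\mu=1}^p\Big|\sum_{i=1}^n w_ix_{i\mu}\Big|\quad\text{subject to}\quad\sum_iw_i=N(1-\rho),\quad\sum_ir_iw_i=N(R-\rho R_0).\tag{1}$$
If $\rho$ is optimized too, only the constraint $\sum_i(r_i-R_0)w_i=N(R-R_0)$ remains. We fix $R>R_0$ and denote the minimizer by $w^*(R_0)$.

Let $X$ be the $p\times n$ standard Gaussian matrix with entries $x_{i\mu}/\sqrt{v_i}$, and put $f(u)=\|Xu\|_1$. For $s\ne0$, let $u(s)$ be the unit vector maximizing $s\cdot u/f(u)$. Then
$$\sqrt{v_i}\,w_i^*(R_0)=\frac{N(R-R_0)}{s\cdot u(s)}\,u_i(s),\qquad s=s(R_0)=\Big(\frac{r_i-R_0}{\sqrt{v_i}}\Big)_{i\le n}.\tag{2}$$
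Thus Tobin's separation holds exactly, and $u(s(R_0))$ is the standardized market portfolio. We shall evaluate the Euclidean distance $|u(s')-u(s)|$ and the relative loss from keeping the old portfolio,
$$\mathcal R(s,s')=1-\frac{s'\cdot u(s)/f(u(s))}{s'\cdot u(s')/f(u(s'))}.$$

Let $Z$ be standard normal with density $\varphi$. Define $\beta>0$ by $\mathbb P(|Z|\le\beta)=1/\alpha$, and define positive constants by
$$a^2=1-\alpha\,\mathbb E\min(Z^2,\beta^2)=\alpha\beta\,\mathbb E(|Z|-\beta)_+,\qquad\nu=2\alpha\varphi(\beta),$$
$$c_0=\tfrac13\mathbb EZ_+^3=\tfrac13\sqrt{2/\pi},\qquad\Gamma=\Big(\frac{a^2}{c_0\nu}\Big)^{1/3}.\tag{3}$$
For $\alpha=2$, $\Gamma\approx1.06$.

The known result for a single optimum [6–8] is that, for unit vectors $s$,
$$s\cdot u(s)\to a,\qquad f(u(s))/n\to a^2/\beta.\tag{4}$$
Appendix A gives a short proof. Limits of random quantities are in probability unless stated otherwise, and $c,C$ denote positive constants.

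## 3. Lagrange multipliers and the optimal vertex

### 3.1 Exact density

Let $s$ be a standard Gaussian vector independent of $X$, and put $d=n-1$. The function $f$ is the support function of the zonotope $X^{\mathsf T}[-1,1]^p$. Almost surely, the ray through $s$ leaves this zonotope in the relative interior of a facet, whose outer normal is $u=u(s)$. In particular $u(s)$ is unique. By rotational invariance, this also holds almost surely for each deterministic $s\ne0$.

Put $y=Xu$ and $h=\|y\|_1$. The set $B=\{\mu:y_\mu=0\}$ has $d$ elements, and the exit point is
$$\lambda s=X^{\mathsf T}m,\qquad\lambda>0,\qquad|m_\mu|<1\ \ (\mu\in B),\qquad m_\mu=\operatorname{sgn}y_\mu\ \ (\mu\notin B).$$
Let $G$ be the $p\times d$ matrix of $X$ restricted to $u^\perp$, in an orthonormal basis depending only on $u$. The components of $s$ along $u$ and $u^\perp$ are $h/\lambda$ and $s_\perp=G^{\mathsf T}m/\lambda$. By Eq. (4),
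$$h/n\to a^2/\beta,\qquad\lambda^2/n\to a^2/\beta^2,\qquad|s_\perp|^2/n\to1-a^2.\tag{5}$$

We now change variables twice. First, the linear Blaschke–Petkantschin formula [15, Theorem 7.2.1] expresses Lebesgue measure on $d$ vectors in $\mathbb R^{d+1}$ through their span and their coordinates in it. Applied to the rows in $B$, it contributes a constant times $|\det G_B|$. Second, the map $(m_B,\lambda)\mapsto s$ has Jacobian $h\lambda^{-d-2}|\det G_B|$. The cones over the facets tile $\mathbb R^n$. Hence, given $B$, the density of $(G,y_{B^c},m_B,\lambda)$ is proportional to
$$(\det G_B)^2\,h\,\lambda^{-d-2}\exp\Big[-\frac12\Big(\operatorname{Tr}G^{\mathsf T}G+|y|^2+\frac{|G^{\mathsf T}m|^2+h^2}{\lambda^2}\Big)\Big].\tag{6}$$

Given $(B,y,m,\lambda)$, the law of $G$ is therefore that of independent centered Gaussian columns with covariance
$$\Sigma=I-\frac{mm^{\mathsf T}}{\lambda^2+|m|^2},$$
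weighted by $(\det G_B)^2$.

Such a weight has a limited effect. A $K\times K$ matrix with i.i.d. nondegenerate centered Gaussian columns satisfies $\mathbb E\det^4/(\mathbb E\det^2)^2=(K+1)(K+2)/2$. By the Cauchy–Schwarz inequality, weighting by its squared determinant gives
$$\mathbb P_{\rm weighted}(\cdot)\le(K+2)\,\mathbb P_{\rm unweighted}(\cdot)^{1/2}.\tag{7}$$

### 3.2 Distribution of the gaps

Let $\delta\to0$ be deterministic with $k=n\delta\to\infty$. Define the rescaled gaps
$$t_\mu=\beta(1-|m_\mu|)/\delta\quad(\mu\in B),\qquad t_\mu=|y_\mu|/\delta\quad(\mu\notin B).$$
We show that, for every bounded integrable $\psi\ge0$,
$$\frac1k\sum_{\mu\in B}\psi(t_\mu)\to\nu\int_0^\infty\psi,\qquad\frac1k\sum_{\mu\notin B}\psi(t_\mu)\to\nu\int_0^\infty\psi.\tag{8}$$

*Periods in $B$.* Integrating $G$ out of Eq. (6) gives the factor $(\det\Sigma)^{d/2}\det\Sigma_{BB}$. Given $(\lambda,y)$, the density of $m_B$ is thus proportional to $(\lambda^2+|m|^2)^{-(d+2)/2}$. Define $\omega>0$ by setting $\omega^2(\lambda^2+|m|^2)$ equal to an independent $\chi^2_{d+2}$ variable. Given $(\omega,\lambda,y)$, the $m_\mu$ with $\mu\in B$ are then i.i.d., with density proportional to $e^{-\omega^2x^2/2}$ on $[-1,1]$.

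Without the determinant weight, $|s_\perp|^2$ is conditionally $|m|^2/(\lambda^2+|m|^2)$ times a $\chi^2_d$ variable. Its concentration survives the weight by Eq. (7). Equation (5) therefore gives $|m|^2/(\lambda^2+|m|^2)\to1-a^2$, and so $\omega\to\beta$.

For $\omega$ near $\beta$, the conditional density of $\beta(1-|m_\mu|)$ is bounded. It tends to $\nu$ as its argument tends to zero and $\omega\to\beta$. The first sum in Eq. (8) thus has conditional mean $k\nu\int\psi+o(k)$ and conditional variance $O(k)$, which proves its limit.

The bounded density and Markov's inequality also give
$$k^{-4/3}\,\#\{\mu\in B:t_\mu\le k^{1/4}\}\to0,\qquad\sum_{\mu\in B,\ t_\mu>k^{1/4}}t_\mu^{-8}\to0.\tag{9}$$

*Periods outside $B$.* By Eq. (6), given $(\lambda,h)$, the $|y_\mu|$ have the law of i.i.d. positive variables with density proportional to $e^{-x^2/2-\omega'x}$, conditioned on their sum being $h$. Here $\omega'$ is arbitrary. We choose it so that the unconditioned sum has mean $h$. Since
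$$\frac h{p-d}\to\frac{a^2}{\beta(\alpha-1)}=\mathbb E[Z-\beta\mid Z>\beta],$$
we have $\omega'\to\beta$. The density at zero then tends to $\nu/(\alpha-1)$.

A log-concave density with standard deviation $b$ is at most $1/b$ everywhere and at least $1/(8b)$ at its mean [16, Lemma 5.5]. Apply this to the partial sums. It follows that the conditioned law of either half of the variables has density at most $16$ with respect to its i.i.d. law. The preceding mean and variance calculation, applied to each half, completes the proof of Eq. (8).

## 4. Reduced problem and Gaussian comparison

### 4.1 Locking the periods with large gaps

Let $s'=s+\theta\tilde s$, where $\tilde s$ is another independent standard Gaussian vector. Suppose that $\theta\to0$ and $n^{3/2}\theta\to\infty$, and put
$$\delta=\Gamma\theta^{2/3},\quad k=n\delta,\quad\sigma=\delta/\beta,\quad\tau=\lambda\theta,\quad\kappa=c_0\nu k,\quad\tilde s_0=\tilde s\cdot u.$$
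Then $\delta\to0$ and $k\to\infty$. By Eqs. (3) and (5), $\tau^2/\sigma^2=\kappa+o(k)$.

Let $S=\{\mu\in B:t_\mu\le k^{1/4}\}$ and $K=|S|$. We call the periods in $L=B\setminus S$ *locked*, and write $A=\{1,\dots,p\}\setminus L$. We seek the new optimum among portfolios whose centered return remains zero in every locked period.

From now on we condition on $(B,y,m,\lambda,\tilde s_0)$. Convergence in probability can be checked along subsequences. We may therefore treat these data as deterministic and assume Eqs. (5) and (9), the bound $|\tilde s_0|\le k^{1/8}$, and Eq. (8) for the countably many $\psi$ needed below. In particular,
$$k\ll K\le\min(n,k^{4/3}).$$

Under the unweighted law, Gaussian regression on the locked rows gives
$$G_A=-\frac{m_Am_L^{\mathsf T}G_L}{\lambda^2+|m_A|^2}+\Omega^{1/2}\hat W,\qquad\Omega=I-\frac{m_Am_A^{\mathsf T}}{\lambda^2+|m_A|^2},\tag{10}$$
where $\hat W$ is standard Gaussian and independent of $G_L$. Note that $cI\preceq\Omega\preceq I$ and $cI\preceq\Sigma\preceq I$.

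Append the row $\tilde s_\perp$ to $\hat W$. Let $W$ and $W'$ be the restrictions of the resulting matrix to the $K$-dimensional space $U=\ker G_L$ and to its orthogonal complement $U'$ in $u^\perp$. We use orthonormal bases depending only on $G_L$.

The weight factorizes as $(\det G_B)^2=\det(G_LG_L^{\mathsf T})\det(G_S|_U)^2$, and $G_S|_U$ is a function of $W$. Consequently, under the true conditional law:

- $G_L$, $W$ and $W'$ are independent, and $W'$ is standard Gaussian.
- $W$ is standard Gaussian weighted by a squared $K\times K$ determinant, so Eq. (7) applies.
- $G_LG_L^{\mathsf T}$ is Wishart with scale $\Sigma_{LL}$ and $d+2$ degrees of freedom.

For $\xi\in U$, define the trial portfolio
$$w(\xi)=\Big(1-\delta\frac{s'\cdot\xi}{s'\cdot u}\Big)u+\delta\xi.\tag{11}$$
It satisfies $s'\cdot w(\xi)=s'\cdot u$ and $(Xw(\xi))_L=0$.

Write the trial multipliers as $m'_A=m_A+\sigma\eta$, where $\eta$ ranges over the box defined by $m'_A\in[-1,1]^A$. Put
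$$T(\eta)=\sum_{\mu\notin B}t_\mu|\eta_\mu|,\qquad\ell=\frac{m'_A\cdot y_A}{\lambda s'\cdot u}=\frac{h-\delta\sigma T(\eta)}{h+\tau\tilde s_0},$$
$$\zeta=\frac1\sigma\big(\Omega^{1/2}(m'_A-\ell m_A),\,-\ell\tau\big).$$
On the box, $T$ is linear and $\eta\mapsto\zeta$ is affine and injective. Using $\lambda s'\cdot\xi=m_A\cdot G_A\xi+\tau\tilde s\cdot\xi$, we obtain the exact identity
$$m'_A\cdot(Xw(\xi))_A=h+\delta\sigma\Psi(\xi,\eta),\qquad\Psi(\xi,\eta)=-T(\eta)+\zeta\cdot W\xi.\tag{12}$$

We study $\Psi$ on the compact convex sets $\{|\xi|\le2\}$ and
$$\mathcal D=\{\eta\text{ in the box}:T(\eta)\le3\kappa,\ |\zeta|\le2\sqrt K\}.$$
If $T(\eta)\le3\kappa$, then $|\ell-1|=O(\delta^3+\delta^2k^{-3/8})=o(\delta^2)$. It follows that $|\eta|=O(\sqrt K)$ on $\mathcal D$. Since $K\le n$, it also follows that
$$|\zeta|^2=|\eta|^2-\frac{(m_A\cdot\eta)^2}{\lambda^2+|m_A|^2}+\kappa+o(k),\tag{13}$$
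uniformly over $T(\eta)\le3\kappa$ and $|\eta|\le C\sqrt K$.

### 4.2 Evaluation of the saddle point

We use Gordon's inequality in the following form [13]. Let $W$ be a standard Gaussian matrix, and let $g,g'$ be independent standard Gaussian vectors. Let $\xi$ and $\zeta$ range over compact sets, and let $\chi(\xi,\zeta)$ be continuous. Put
$$\Psi=\zeta\cdot W\xi+\chi,\qquad\tilde\Psi=|\xi|\,g\cdot\zeta+|\zeta|\,g'\cdot\xi+\chi.$$
Then, for every real $b$,
$$\begin{aligned}\mathbb P(\min_\xi\max_\zeta\Psi<b)&\le2\,\mathbb P(\min_\xi\max_\zeta\tilde\Psi\le b),\\ \mathbb P(\max_\zeta\min_\xi\Psi>b)&\le2\,\mathbb P(\max_\zeta\min_\xi\tilde\Psi\ge b).\end{aligned}\tag{14}$$

In this subsection, a random error $o(k)$ is one that, for each $\epsilon>0$ and large $n$, is at most $\epsilon k$ outside an event of probability $\exp(-c_\epsilon k^{1/4})$. Since $K\le k^{4/3}$, Eq. (7) transfers such estimates to the weighted law of $W$.

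By Gaussian concentration, we may assume that each of
$$|g'|-\sqrt K,\qquad|g_S|-\sqrt K,\qquad g_A\cdot m_A/|m_A|,\qquad g_S\cdot m_S/|m_S|,$$
and the last coordinate of $g$, has absolute value at most $k^{1/8}$. As $k^{1/8}\sqrt K=o(k)$, we have, uniformly on $\mathcal D$,
$$g\cdot\zeta-|g'||\zeta|=g_A\cdot\eta-\sqrt K\,|\zeta|+o(k).\tag{15}$$

**A separable problem.** Write $\hat g_\mu=g_\mu\operatorname{sgn}m_\mu$ and $\hat\eta_\mu=\eta_\mu\operatorname{sgn}m_\mu$. The box is contained in the region where $\hat\eta_\mu\le t_\mu$ on $S$ and $\hat\eta_\mu\le0$ outside $B$. For $x,z\in(0,2]$, consider on this region the function
$$\Phi_{x,z}(\eta)=-\frac{T(\eta)}x+g_A\cdot\eta-\frac{|\eta|^2}{2z}.$$
Its maximizer $\eta^{x,z}$ is given by
$$\hat\eta_\mu=\min(z\hat g_\mu,t_\mu)\quad(\mu\in S),\qquad\hat\eta_\mu=-z(-\hat g_\mu-t_\mu/x)_+\quad(\mu\notin B).$$
For each fixed rational $x$, uniformly in $z$,
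$$\begin{aligned}\Phi_{x,z}(\eta^{x,z})&=\frac z2\Big[|g_S|^2-\sum_{\mu\in S}(\hat g_\mu-t_\mu/z)_+^2+\sum_{\mu\notin B}(-\hat g_\mu-t_\mu/x)_+^2\Big]\\&=\frac z2\big[K+(x-z)\kappa+o(k)\big],\\ T(\eta^{x,z})&=z\big[x^2\kappa/2+o(k)\big],\qquad m_A\cdot\eta^{x,z}=O(k).\end{aligned}\tag{16}$$

To verify this, compute the means from Eqs. (8) and (9), using
$$\int_0^\infty\mathbb E(Z-t/z)_+^2\,dt=c_0z,\qquad\int_0^\infty t\,\mathbb E(Z-t/x)_+\,dt=c_0x^2/2.$$
For the last estimate, use $|m_A\cdot\eta^{x,z}|\le2|m_S\cdot g_S|+2\sum_{\mu\in A}(|g_\mu|-t_\mu/2)_+$.

Each summand involving a positive part is at most $C(1+g_\mu^2)\mathbf 1\{|g_\mu|>t_\mu/2\}$. Its $j$th moment is thus at most $C^jj!\,e^{-t_\mu^2/16}$. Since $\sum_\mu e^{-t_\mu^2/16}=O(k)$, Bernstein's inequality gives the required concentration. Uniformity in $z$ follows because the sum over $S$ is monotone in $z$.

**Lower bound.** Fix a rational $x\in[1/2,3/2]$, and let $\eta$ be $\eta^{x,1}$ truncated to the box. Truncation affects only coordinates with $|g_\mu|>1/\sigma$. It changes $T$ and $\Phi_{x,1}$ by at most $C\sum_\mu g_\mu^2\mathbf 1\{|g_\mu|>1/\sigma\}$. This is $o(k)$ by Bernstein's inequality, because $p\,e^{-1/(4\sigma^2)}=o(k)$.

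We have $T(\eta)\le3\kappa$ and $|\eta|^2\le K+O(k)$, so $\eta\in\mathcal D$ by Eq. (13). Using $\sqrt K|\zeta|\le(K+|\zeta|^2)/2$ and Eqs. (13), (15) and (16), we find
$$g\cdot\zeta-|g'||\zeta|\ge\Phi_{x,1}(\eta)+\frac{T(\eta)}x-\frac{K+\kappa}2-o(k)=(x-1)\kappa-o(k).$$
Apply the first inequality of Eq. (14) with $\chi=-T-(x-1)\kappa|\xi|$. Simultaneously for all $|\xi|\le2$, this gives
$$\max_{\eta\in\mathcal D}\Psi(\xi,\eta)\ge\kappa\big[(x-1)|\xi|-x^2/2\big]-o(k).\tag{17}$$

**Upper bound.** For $\eta\in\mathcal D$, put $z=z(\eta)=|\zeta|/\sqrt K\in(0,2]$. Then $\sqrt K|\zeta|=zK/2+|\zeta|^2/(2z)$. Strong concavity and the Cauchy–Schwarz inequality give, respectively,
$$\Phi_{1,z}(\eta)\le\Phi_{1,z}(\eta^{1,z})-\frac{|\eta-\eta^{1,z}|^2}{2z},$$
$$\frac{(m_A\cdot\eta)^2}{\lambda^2+|m_A|^2}\le|\eta-\eta^{1,z}|^2+\frac{(m_A\cdot\eta^{1,z})^2}{\lambda^2}.$$
The last term is $O(k^2/n)=o(k)$. Combining these bounds with Eqs. (13), (15) and (16) yields
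$$-T(\eta)+g\cdot\zeta-|g'||\zeta|\le\frac\kappa2\Big[z-z^2-\frac{1-o(1)}z\Big]+o(k).$$
Since $z-z^2-1/z=-1-(z-1)^2(1+1/z)$, the right side is at most $-\frac\kappa2[1+(z-1)^2]+o(k)$, uniformly in $z$.

Apply the second inequality of Eq. (14) with $\chi=-T+\frac\kappa2(z(\eta)-1)^2$, taking $\xi=-g'/|g'|$ in $\tilde\Psi$. Simultaneously for all $\eta\in\mathcal D$, this gives
$$\min_{|\xi|\le2}\Psi(\xi,\eta)\le-\frac\kappa2\big[1+(z(\eta)-1)^2\big]+o(k).\tag{18}$$

**The saddle point.** The function $\Psi$ is affine in each argument, so it has a saddle point $(\xi,\eta)$, which we choose as a measurable function of $W$. Equation (17) with $x=1$ and Eq. (18) determine its value and show that $z(\eta)\to1$. Equation (17) with $x=1\pm\epsilon$ then gives $\pm(|\xi|-1)\le\epsilon/2+o(1)$. Hence
$$\Psi(\xi,\eta)=-\kappa/2+o(k),\qquad|\xi|\to1,\qquad|\zeta|/\sqrt K\to1.\tag{19}$$

With probability tending to one, $\xi$ is therefore interior, so $W^{\mathsf T}\zeta=0$. It follows that $T(\eta)=-\Psi(\xi,\eta)<3\kappa$. Both extra constraints defining $\mathcal D$ are thus slack, and $\eta$ maximizes $\Psi(\xi,\cdot)$ over the whole box. By Eq. (12),
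$$f(w(\xi))=m'_A\cdot(Xw(\xi))_A=h-(1+o(1))\,\delta\sigma\kappa/2.\tag{20}$$

### 4.3 Multipliers of the locked periods

We now complete $m'_A$ to a solution of $X^{\mathsf T}m'=\ell\lambda s'$. Along $u$, this equation is the definition of $\ell$. On $U$, it is the identity $W^{\mathsf T}\zeta=0$. The locked rows form a basis of $U'$, so the equation on $U'$ determines $m'_L$. By Eq. (10),
$$m'_L=(\ell+\ell')m_L-\sigma(G_L^{\mathsf T})^{-1}W'^{\mathsf T}\zeta,\qquad\ell'=\frac{m_A\cdot(m'_A-\ell m_A)}{\lambda^2+|m_A|^2},\tag{21}$$
where the inverse is taken on $U'$. Here $|\ell-1|+|\ell'|=O(\delta)$.

Given $G_L$ and $W$, the $\mu$th coordinate of $(G_L^{\mathsf T})^{-1}W'^{\mathsf T}\zeta$ is centered Gaussian with variance $|\zeta|^2((G_LG_L^{\mathsf T})^{-1})_{\mu\mu}$. This diagonal entry of an inverse Wishart matrix has the law of $((\Sigma_{LL})^{-1})_{\mu\mu}/\chi^2_{K+3}$. Therefore
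$$\big|\big((G_L^{\mathsf T})^{-1}W'^{\mathsf T}\zeta\big)_\mu\big|\le C|\zeta|Y_\mu,\qquad Y_\mu\overset{d}{=}|Z|/\chi_{K+3},\tag{22}$$
with independent numerator and denominator.

The variables $\sqrt K\,Y_\mu$ have bounded eighth moments, and $1-|m_\mu|=\sigma t_\mu$. By Eq. (9), the probability that $|m'_\mu|\ge1$ for some $\mu\in L$ is at most $C\sum_{\mu\in L}t_\mu^{-8}\to0$.

Thus $m'\in[-1,1]^p$ with probability tending to one. On this event $\ell\lambda s'\cdot w=m'\cdot Xw\le f(w)$ for every $w$, with equality at $w(\xi)$ by Eq. (20). Hence $u(s')=w(\xi)/|w(\xi)|$.

The coefficient of $u$ in Eq. (11) is $1+O_{\mathbb P}(\delta)$, and $\delta\sigma\kappa/h\sim\theta^2$. Equations (19) and (20) now give
$$\frac{|u(s')-u(s)|}{\theta^{2/3}}\to\Gamma,\qquad\frac{\mathcal R(s,s')}{\theta^2}\to\frac12.\tag{23}$$

### 4.4 Perturbations below the critical scale

Suppose instead that $n^{3/2}\theta\to0$. We now lock all of $B$, so that $K=0$, and take $m'_A=m_A$ and $w=u$. Equations (21) and (22) remain valid.

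Restrict to the event on which $\omega\le2\beta$, $|\tilde s_0|\le\log n$, and $h/n$ and $\lambda^2/n$ are within a factor two of their limits. This event has probability tending to one and is determined by $(\omega,\lambda,y,\tilde s_0)$. On it,
$$|\sigma\zeta|+|\ell-1|+|\ell'|\le C\tau,\qquad\text{so}\qquad|m'_\mu-m_\mu|\le C\tau(1+Y_\mu).$$
The conditional law of $Y_\mu$ is that of $|Z|/\chi_3$, which has finite mean and does not depend on $m$. Averaging over $m_\mu$, whose conditional density is bounded, gives $\mathbb P(|m'_\mu|\ge1)\le C\tau$.

Since $n\tau=O(n^{3/2}\theta)\to0$, a union bound shows that $u(s')=u(s)$ with probability tending to one.

### 4.5 Deterministic directions

By rotational invariance, the law of $(|u(s')-u(s)|,\mathcal R(s,s'))$ given $s,s'$ depends only on the angle between them. For $s'=s+\theta\tilde s$, this angle is $\theta(1+o_{\mathbb P}(1))$. Hence every sequence $\theta$ with $n^{-3/2}\ll\theta\ll1$ is asymptotic to a deterministic sequence of angles for which Eq. (23) holds.

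Now let $s,s'$ form the angle $\theta$ exactly. Choose sequences $\theta_1\sim\theta$ and $\theta_2\sim\epsilon\theta$ of the kind just described. There is a direction $s''$ at angle $\theta_1$ from $s$ and at angle $\theta_2$ from $s'$. The triangle inequality, followed by $\epsilon\to0$, gives the first limit in Eq. (23).

For the second limit, fix $0\le b<1$. The set $\{s'\neq0:\mathcal R(s,s')\le b\}$ is a convex cone containing $s$, because $\max_w s'\cdot w/f(w)$ is a norm in $s'$. Thus $\min(\mathcal R,1)$ is nondecreasing as $s'$ rotates away from $s$ in a plane. We conclude by comparison with angles asymptotic to $(1\pm\epsilon)\theta$. The case $b=0$, compared with $s+2\theta\tilde s$, transfers the result of Section 4.4. We have proved the following.

**Theorem 1.** *Let $X$ be a $p\times n$ standard Gaussian matrix with $p/n\to\alpha\in(1,\infty)$. Let $s,s'$ be deterministic nonzero vectors at angle $\theta=\theta_n\to0$.*

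*(a) If $n^{3/2}\theta\to\infty$, then $|u(s')-u(s)|/\theta^{2/3}\to\Gamma$ and $\mathcal R(s,s')/\theta^2\to1/2$ in probability.*

*(b) If $n^{3/2}\theta\to0$, then $\mathbb P(u(s')=u(s))\to1$.*

## 5. Discussion

### 5.1 Direction of the displacement

All the vectors $s(R_0)$ lie in the plane $\Pi$ spanned by $(v_i^{-1/2})_i$ and $(r_iv_i^{-1/2})_i$. Let $P$ be the orthogonal projection onto $\Pi$. We show that, for $s,s'\in\Pi$ as in Theorem 1(a),
$$|P(u(s')-u(s))|=o_{\mathbb P}(\theta^{2/3}).\tag{24}$$

Fix $M$, and let $s_j$ be $s$ rotated in $\Pi$ through the angle $j\theta$ towards $s'$. Put $D_j=(u(s_j)-u(s_{j-1}))/(\Gamma\theta^{2/3})$ for $1\le j\le M$. By Theorem 1(a) and polarization,
$$D_i\cdot D_j\to\tfrac12\big(|i-j+1|^{4/3}+|i-j-1|^{4/3}-2|i-j|^{4/3}\big).$$
The limiting matrix has absolute row sums $O(M^{1/3})$. Since $P$ has rank two, $\sum_j|PD_j|^2\le CM^{1/3}$ with probability tending to one. The $|PD_j|$ are identically distributed, so
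$$\limsup_{n\to\infty}\mathbb E\min(1,|PD_1|^2)\le CM^{-2/3}.$$
Letting $M\to\infty$ proves Eq. (24).

### 5.2 Fractional Brownian motion and turnover

Put
$$Q=V_1+(R_1-R_0)^2,\qquad\Lambda=\frac{\Gamma\,(R-R_0)\,V_1^{1/3}}{a\,\langle v^{-1}\rangle^{1/2}\,Q^{7/6}}.$$
For $N^{-3/2}\ll\Delta\ll1$ and real $t$, define
$$F_i(t)=\frac{\sqrt{v_i}\,\big(w_i^*(R_0+t\Delta)-w_i^*(R_0)\big)}{\Lambda\Delta^{2/3}}.$$

The plane $\Pi$ has an orthonormal basis with entries $O(n^{-1/2})$ in which
$$s(R_0)=(n\langle v^{-1}\rangle)^{1/2}\big(R_1-R_0,\sqrt{V_1}\big),$$
where the averages are taken at finite $n$. The angle between $s(R_0+t\Delta)$ and $s(R_0+t'\Delta)$ is therefore asymptotic to $|t-t'|\Delta\sqrt{V_1}/Q$.

By Eq. (4), the scalar factor in Eq. (2) is asymptotic to $\sqrt n\,(R-R_0)/(a\sqrt{\langle v^{-1}\rangle Q})$. By Eq. (24), its relative change is $o_{\mathbb P}(\Delta^{2/3})$. Theorem 1(a) thus gives
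$$n^{-1}|F(t)-F(t')|^2\to|t-t'|^{4/3},\qquad n^{-1}|PF(t)|^2\to0.\tag{25}$$
The bound on the basis entries then implies $\|PF(t)\|_\infty\to0$.

Fix $t_1,\dots,t_M$. The joint law of the vectors $F(t_j)$ is invariant under orthogonal maps that fix $\Pi$ pointwise. Let $\mathcal G$ be the Gram matrix of the vectors $(I-P)F(t_j)$. The matrix with these columns has the law of
$$(I-P)\Xi\,\big(\Xi^{\mathsf T}(I-P)\Xi\big)^{-1/2}\mathcal G^{1/2},$$
where $\Xi$ is an independent $n\times M$ standard Gaussian matrix.

Here $\Xi^{\mathsf T}(I-P)\Xi/n\to I$, the entries of $P\Xi$ tend uniformly to zero, and Eq. (25) determines the limit of $\mathcal G/n$. Any fixed set of rows therefore converges to independent Gaussian vectors. The law of large numbers for the rows of $\Xi$ gives the turnover. Together with Theorem 1(b), this proves our result on the market portfolio.

**Theorem 2.** *Under the assumptions of Section 2, fix $R>R_0$ and let $0<\Delta=\Delta_N\to0$.*

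*(a) Suppose that $N^{3/2}\Delta\to\infty$. The processes $F_1,F_2,\dots$ converge jointly, in finite-dimensional distributions, to independent standard fractional Brownian motions with Hurst index $2/3$. Moreover, for fixed $t,t'$,*
$$\frac1{N\Delta^{2/3}}\sum_{i=1}^n\big|w_i^*(R_0+t\Delta)-w_i^*(R_0+t'\Delta)\big|\to\sqrt{\frac2\pi}\,\Lambda\,\langle v^{-1/2}\rangle\,|t-t'|^{2/3}$$
*in probability.*

*(b) Suppose that $N^{3/2}\Delta\to0$. With probability tending to one, $w^*(R_0+\Delta)$ is a positive multiple of $w^*(R_0)$.*

In the range of part (a), following a change of the rate in a fixed number $M$ of equal steps thus requires asymptotically $M^{1/3}$ times as much trading as following it in one step.

### 5.3 Comparison with the mean-variance model

The limiting efficient frontier shows no trace of this roughness. Let $f^*(s)=\max_w s\cdot w/f(w)$. By Eq. (4), $nf^*(s)\to(\beta/a)|s|$ at each point of $\Pi\cong\mathbb R^2$. Since these functions are norms, the convergence is uniform on the unit circle. By duality,
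$$n^{-1}\min\{f(w):Pw=b\}\to(a/\beta)|b|$$
uniformly for unit vectors $b\in\Pi$.

The two constraints in Eq. (1) prescribe exactly the projection of $(\sqrt{v_i}\,w_i)_i$ onto $\Pi$. The minimal investment risk per asset therefore converges to
$$\varepsilon=\frac a{\beta\sqrt{\langle v^{-1}\rangle}}\sqrt{(1-\rho)^2+\frac{(R-\rho R_0-(1-\rho)R_1)^2}{V_1}}.$$
Up to a constant factor, $\varepsilon^2$ is the mean-variance formula of [1]. The optimal share of the risk-free asset, the tangent point, and the Pythagorean theorem of the Sharpe ratio obtained there consequently carry over.

The two models differ in the portfolios that realize this frontier. Eliminating $\theta$ from Theorem 1(a) gives
$$\mathcal R(s,s')\sim\frac{|u(s')-u(s)|^3}{2\Gamma^3}.$$
The gain from rebalancing is thus cubic in the size of the trade, whereas it is quadratic in the mean-variance model. Aldous and Percus [17] proposed a cubic relation of this kind for near-optimal solutions of random matching and traveling salesman problems, on the basis of cavity calculations and simulations.

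## 6. Conclusions

For the absolute deviation model with Gaussian returns and $\alpha>1$, we determined how the quenched market portfolio responds to the risk-free rate. Below the scale $N^{-3/2}$ its composition is frozen. At every vanishing scale above it, the displacement obeys a two-thirds law with an explicit constant, and the finite-dimensional limits of the weights are those of fractional Brownian motion.

We have not treated the critical window $\Delta\asymp N^{-3/2}$ or convergence in path space. Equation (6) relies on Gaussian returns, so universality also remains open. Appendix B suggests that the exponent comes from the piecewise linearity of the risk, which makes the expected shortfall model a natural next case.

## Appendix A. A single optimum

We prove Eq. (4). By rotational invariance, take $s$ to be the first coordinate vector and write $X=(X_1,W)$. The problem becomes
$$\min_\xi\ \max_{m\in[-1,1]^p}m\cdot(X_1+W\xi).$$
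Apply Eq. (14) conditionally on $X_1$. At radius $|\xi|=r$, the auxiliary value is
$$\max_m\big[\sqrt{1+r^2}\;m\cdot\bar g-r|g'||m|\big],\qquad\bar g=\frac{X_1+rg}{\sqrt{1+r^2}}.$$

Let $m^0$ be $\bar g/\beta$ truncated to $[-1,1]^p$. Uniformly for bounded $r$, we have $m^0\cdot\bar g/n\to1/\beta$ and $|m^0|^2/n\to(1-a^2)/\beta^2$. The auxiliary value is thus at least
$$\frac n\beta\Big[\sqrt{1+r^2}-r\sqrt{1-a^2}-o(1)\Big].$$
The limiting bracket has its unique minimum, equal to $a$, at $r_*=\sqrt{1-a^2}/a$.

At $r=r_*$, the inequality $|m|\ge m\cdot m^0/|m^0|$ bounds the auxiliary value above by
$$a^{-1}\|\bar g-\beta m^0\|_1+o(n)=na/\beta+o(n).$$
By Eq. (14) and the minimax theorem, the minimum over $|\xi|\le r_*+1$ is $na/\beta+o(n)$, and every minimizer satisfies $|\xi|\to r_*$. By convexity, such a minimizer is global. Since $u=(1,\xi)/\sqrt{1+|\xi|^2}$, Eq. (4) follows.

## Appendix B. Comparison with replica analysis

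This appendix is a formal check and is not used in the proofs. Let $\phi$ denote truncation to $[-\beta,\beta]$. By analogy with the overlap equations of [9,10], the overlap $q=u(s)\cdot u(s')$ at a fixed angle $\theta$ should satisfy
$$q=a^2\cos\theta+\alpha\,\mathbb E[\phi(Z)\phi(Z_q)],$$
where $Z$ and $Z_q$ are standard normal with correlation $q$.

The derivative of the right side at $q=1$ is $\alpha\,\mathbb E\phi'(Z)^2$. It equals one because $\phi'$ takes only the values zero and one, so the linear term cancels. With $\delta^2=2(1-q)$, the next term gives $c_0\nu\delta^3=a^2\theta^2$, in agreement with Theorem 1.

## References

1. I. Suzuki and T. Shinzato, *Macroscopic theorem of the portfolio optimization problem with a risk-free asset*, arXiv:1906.08892.
2. T. Shinzato, J. Stat. Mech. (2018) 023401.
3. J. Tobin, Rev. Econ. Stud. **25**, 65 (1958).
4. H. Konno and H. Yamazaki, Manage. Sci. **37**, 519 (1991).
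5. I. Kondor, S. Pafka, and G. Nagy, J. Bank. Finance **31**, 1545 (2007).
6. S. Ciliberti and M. Mézard, Eur. Phys. J. B **57**, 175 (2007).
7. N. El Karoui, D. Bean, P. J. Bickel, C. Lim, and B. Yu, Proc. Natl. Acad. Sci. U.S.A. **110**, 14557 (2013).
8. C. Thrampoulidis, E. Abbasi, and B. Hassibi, IEEE Trans. Inf. Theory **64**, 5592 (2018).
9. B. Loureiro, C. Gerbelot, M. Refinetti, G. Sicuro, and F. Krzakala, arXiv:2201.13383.
10. T. Koriyama, P. Patil, J.-H. Du, K. Tan, and P. C. Bellec, arXiv:2409.15252.
11. K. H. Borgwardt, *The Simplex Method: A Probabilistic Analysis* (Springer, 1987).
12. E. Bach and S. Huiberts, arXiv:2504.04197.
13. Y. Gordon, Israel J. Math. **50**, 265 (1985); C. Thrampoulidis, S. Oymak, and B. Hassibi, Proc. 28th Conference on Learning Theory, 1683 (2015).
14. M. J. Wainwright, IEEE Trans. Inf. Theory **55**, 2183 (2009).
15. R. Schneider and W. Weil, *Stochastic and Integral Geometry* (Springer, 2008).
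16. L. Lovász and S. Vempala, Random Struct. Algorithms **30**, 307 (2007).
17. D. Aldous and A. G. Percus, Proc. Natl. Acad. Sci. U.S.A. **100**, 11211 (2003).
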